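# The norm of the $\ell_2$-regularized solution path determines the data

Claude

*Autonomous unpublished manuscript*

## Abstract

A regularized M-estimator is usually computed over a range of tuning parameters and then summarized by one real-valued curve, such as its norm or its training loss. Some path following algorithms also choose their grid points from the norm. We ask how much of the data such a curve determines. For ridge regression, it determines only a spectrum. For every analytic convex margin loss whose derivative is transcendental and nonzero at the origin, we prove that the norm curve determines a generic data matrix up to a rotation and the order of its rows. This covers the logistic, probit and exponential losses. For a class of losses containing logistic, Poisson, multinomial and Cox regression, we drop genericity and classify all pairs of problems, of any sizes, that share a norm curve. For logistic regression, a single coefficient, or the loss on an unknown validation set, determines the data as well. As a by-product, we strengthen a theorem on homomorphism counts from trees.

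## 1 Introduction

Given a convex empirical loss $L$ on $\mathbb R^p$, the $\ell_2$-regularized solution path is

$$\theta(t)=\arg\min_{\theta\in\mathbb R^p}\Big\{tL(\theta)+\tfrac12\|\theta\|_2^2\Big\},\qquad t\ge0. \tag{1}$$

We call $R(t)=\|\theta(t)\|_2^2$ its *norm curve*. This curve drives the path following algorithm of Zhu and Liu [2023], who write $e^t-1$ for our $t$. Their step size rule (equations (12)–(13) there) consults the data only through the norms of the computed solutions and through $\|\nabla L(0)\|_2^2=\lim_{t\to0}R(t)/t^2$. Conversely, whenever the adaptive term of the rule is active, the norm can be read back from the grid spacing. Their grid is thus a record of $R$, which leads to our question: *when do two data sets have the same norm curve?*

One would expect this to happen often. The convex function $r\mapsto\min_{\|\theta\|_2\le r}L(\theta)$ of one variable $r\geq 0$ has the same norm curve as $L$, so among all convex losses the curve does not even reveal the dimension. For ridge regression it depends on at most $2p$ spectral quantities, however large the sample size $n$ is. The question is therefore a nonlinear relative of the one asked by Kac [1966] about drums.

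For the usual nonquadratic losses, we show that coincidences are rare. If the derivative of an analytic margin loss is transcendental and nonzero at the origin, then the norm curve determines all inner products between the points of a generic data set (see Theorem 1). Finitely many values of the curve suffice, and we find their number to within one (see Theorem 2). When $\nabla L$ is a rational function of exponentials, the path satisfies no polynomial equations beyond those of its linear span (see Theorem 3). It follows that two such losses share a norm curve exactly when they are isometric on the spans of their paths (see Theorem 4). For logistic regression this gives explicit conditions for uniqueness, which also apply to a single coefficient and to the validation loss (see Theorem 5).

The literature on solution paths mainly addresses the forward problem of approximating the path from the data [see, e.g., Giesen et al., 2012, Ndiaye et al., 2019, Zhu and Liu, 2021, 2023]. The plot of norm against training loss is the L-curve of Hansen [1992], whose spectral description for least squares is classical. We know of no earlier uniqueness theorem for this curve under a nonquadratic loss.

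The closest work concerns the reconstruction of training data from fitted parameters. Balle et al. [2022] recover one sample from a regularized generalized linear model when all other samples are known. Haim et al. [2022] reconstruct samples empirically from the stationarity equations of a neural network. Guarantees are available for infinitely wide networks [Loo et al., 2024], for models with many more than $np$ random features [Iurada et al., 2025], and for networks with polynomial activations [Shen et al., 2026]. These works observe a full parameter vector or a subspace of features. We observe one real number per tuning parameter and assume no sample to be known.

Several of our tools are borrowed. The proof of Theorem 1 begins by comparing tangent spaces, as in generic identifiability for tensors [Chiantini and Ottaviani, 2012]. Passing from an analytic curve to finitely many generic values is standard [cf. Sontag, 2002]. Theorem 3 rests on the transcendence theorem of Ax [1971], which Pavlov et al. [2024] used to find the polynomial equations of Gibbs manifolds. Theorem 5 uses the linear independence of sigmoids [Sussmann, 1992].

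Section 2 treats generic data and Section 3 treats arbitrary data. Section 4 works out three examples, and Section 5 lists what remains open. The proofs are collected in the supplementary material.

## 2 Uniqueness for generic data

All losses below are convex and real analytic. The path is then the unique solution of $\theta=-t\nabla L(\theta)$, and by the implicit function theorem it is analytic on a neighborhood of $[0,\infty)$. Two norm curves that agree on an interval therefore agree everywhere.

Let $V(t)=L(\theta(t))-L(0)+R(t)/(2t)$ be the normalized optimal value. The envelope theorem gives

$$V(0+)=0,\qquad V'(t)=-\frac{R(t)}{2t^2},\qquad (tV(t))'=L(\theta(t))-L(0). \tag{2}$$

Hence the norm, the normalized optimal value and the decrease in training loss determine one another as functions of $t$.

In this section we consider margin losses

$$L_Z(\theta)=\frac1n\sum_{i=1}^n\ell(z_i^\top\theta), \tag{3}$$

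where $z_i=Y_iX_i$ is the $i$th row of $Z\in\mathbb R^{n\times p}$. Write $G=ZZ^\top$ for the Gram matrix. A tilde marks quantities belonging to a second data set.

We call $Z$ and $\tilde Z$ *congruent* if $\tilde G=\Pi G\Pi^\top$ for a permutation matrix $\Pi$. For matrices of equal size, this means that $\tilde Z=\Pi ZQ$ with $Q$ orthogonal. Congruent data sets have the same norm curve, so congruence is the most that the curve could imply.

**Assumption (A1).** The function $\ell:\mathbb R\to\mathbb R$ is convex and real analytic, and $\ell'(0)\ne0$. Moreover, $\ell'$ is transcendental: no nonzero polynomial in two variables vanishes on its graph.

The logistic, exponential and probit losses satisfy (A1). Their derivatives are nonzero and decay faster than every power at $+\infty$, which is impossible for an algebraic function.

**Theorem 1.** *Under Assumption (A1), for all $n,p\ge1$ there is a nonzero polynomial $\Delta$ on $\mathbb R^{n\times p}$ with the following property. If $\Delta(Z)\ne0$, then every $\tilde Z\in\mathbb R^{n\times p}$ with the same norm curve as $Z$ is congruent to $Z$.*

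In particular, uniqueness holds with probability one when $Z$ has a density. No genericity is required of $\tilde Z$, and $n$ may be arbitrarily large compared with $p$.

The proof plays an algebraic fact against a transcendental one. The Taylor coefficients of $R$ are polynomials in the data. If the theorem failed, a competitor $\tilde Z$ could therefore be chosen as an algebraic function of $Z$. There are straight lines in data space along which the fit at a given $t$ does not change. Along such a line, we show that the competitor's margins and loss derivatives both vary algebraically. Since $\ell'$ is transcendental, they cannot vary at all, and this eventually forces congruence.

Some restriction on $\ell$ is necessary. If $\ell$ is a polynomial, then $L_Z$ depends on a number of sample moments that does not grow with $n$, and uniqueness fails for large $n$.

We next count grid points. Let $r=\min(n,p)$, and let $d=nr-r(r-1)/2$ be the dimension of the set of Gram matrices.

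**Theorem 2.** *Under Assumption (A1), for almost every $Z$ and almost every $(t_1,\dots,t_{d+1})\in(0,\infty)^{d+1}$, the numbers $\|\theta(t_k)\|_2$ determine $Z$ up to congruence within $\mathbb R^{n\times p}$. On any fixed grid of fewer than $d$ points, almost every $Z$ shares these numbers with uncountably many pairwise noncongruent data sets.*

## 3 Extensions to arbitrary data sets

Theorem 1 does not describe its exceptions, and it compares only data sets of equal size. We now remove both restrictions for a class of losses that need not have the form (3).

An *exponential sum* is a finite real linear combination of functions $w\mapsto e^{b^\top w}$ with real frequency vectors $b$. A map is *exponential-rational* if its coordinates are quotients of exponential sums with a common, everywhere positive denominator.

**Assumption (A2).** The loss $L$ is convex, $\nabla L$ is exponential-rational, and $\nabla^2L(0)$ is positive definite on the linear span of all gradients of $L$.

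For logistic, exponential, Poisson and log-cosh regression, (A2) holds for every data set, since the Hessian is positive definite on the span of the covariates. It also always holds for multinomial regression and the Cox partial likelihood. These losses are positive combinations of terms $\log(1+\sum_je^{b_j^\top\theta})$, and the Hessian of such a term is positive definite on the span of its $b_j$.

Let $S$ denote the linear span of the solution path.

**Theorem 3.** *Under Assumption (A2):*

*(i) $S$ is the smallest linear subspace with $\nabla L(S)\subseteq S$;*

*(ii) every polynomial $h$ with $h(t,\theta(t))\equiv0$ vanishes on all of $\mathbb R\times S$.*

Thus the path, although it is only a curve, is Zariski dense in its span. Applying this to two problems placed side by side gives a complete classification.

**Theorem 4.** *Let $L$ on $\mathbb R^p$ and $\tilde L$ on $\mathbb R^{\tilde p}$ satisfy Assumption (A2). Their norm curves coincide if and only if there is a linear isometry $Q$ from $S$ onto $\tilde S$ such that*

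$$\tilde L(Qw)-\tilde L(0)=L(w)-L(0)\quad\text{for all }w\in S. \tag{4}$$

*In that case $\tilde\theta(t)=Q\theta(t)$ for all $t$.*

The norm curve therefore determines the loss, up to isometry and a constant, on the whole subspace $S$, including points far from the path.

For the logistic loss $\ell(u)=\log(1+e^{-u})$, we can pass from the loss to the data under explicit conditions. Write $\bar z=n^{-1}\sum_iz_i$. The *validation curve* on a second matrix $Z_{\rm val}$ is $t\mapsto L_{Z_{\rm val}}(\theta(t))$.

**Theorem 5.** *Consider the logistic loss. Suppose that the numbers $|z_i^\top\bar z|$ are nonzero and distinct, and that no nonempty set of rows of $Z$ sums to zero. Let $v$ satisfy $v^\top z_i\ne0$ for all $i$. Let $\tilde Z$ have $\tilde n\le n$ rows and any number of columns. Then $\tilde n=n$ and $\tilde Z$ is congruent to $Z$, provided that one of the following holds:*

*(i) the norm curves coincide;*

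*(ii) $v^\top\theta(t)\equiv\tilde v^\top\tilde\theta(t)$ for some vector $\tilde v$;*

*(iii) the validation curve of $Z$ on some matrix having $v$ as a row equals the validation curve of $\tilde Z$ on some matrix.*

Taking $v$ to be a coordinate vector in (ii), the trace of one coefficient determines the whole Gram matrix, as long as that feature has no zero entries. In (iii), the validation data need not be known.

## 4 Examples

**Example 1: Ridge regression.** Let $L(\theta)=\|Y-X\theta\|_2^2/(2n)$. Let $\mu_j$ be the eigenvalues of $X^\top X/n$, and let $b_j$ be the coordinates of $X^\top Y/n$ in a corresponding orthonormal eigenbasis. Then

$$(1+t\mu_j)\theta_j(t)=tb_j,\qquad R(t)=\sum_j\frac{t^2b_j^2}{(1+t\mu_j)^2}.$$

The path satisfies nonlinear polynomial equations, in contrast with Theorem 3, and the curve determines only the spectral measure $\sum_jb_j^2\delta_{\mu_j}$. By the spectral theorem, that measure determines the quadratic loss on its Krylov subspace up to isometry and a constant. Theorem 4 is a nonlinear counterpart of this fact, with $S$ in place of the Krylov subspace.

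**Example 2: $\ell_2$-regularized logistic regression.** The conditions on $Z$ in Theorem 5 hold almost surely in the Gaussian simulation model of Zhu and Liu [2023]. In the setting of their Figure S5, with $n=100$ and $p=3$, any one exact coefficient trace therefore determines all 100 points up to congruence.

Neither condition on $Z$ can be dropped, nor can the bound on $\tilde n$:

- With rows $(1,c)$ and $(1,-c)$, the path stays on the first axis and does not depend on $c$.
- Since $\ell(u)-\ell(-u)=-u$, the one-dimensional data sets $(1,2,-3,5)$ and $(-1,-2,3,5)$ have the same loss.
- Duplicating every row leaves the loss unchanged.

**Example 3: Graph data.** For the exponential loss, the negated margins $w=-Z\theta(t)$ solve $w=-(t/n)Ge^w$, where the exponential acts entrywise. The power series solution of this equation is a sum over trees. Replacing $G$ by an adjacency matrix yields a statement about graphs.

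For a finite graph $H$, let $h_k(H)=\sum_T\hom(T,H)$, where $T$ ranges over the labelled trees on $\{1,\dots,k\}$ and $\hom$ counts homomorphisms.

**Corollary 1.** *If $h_k(H)=h_k(\tilde H)$ for all $k\ge1$, then $\hom(T,H)=\hom(T,\tilde H)$ for every tree $T$.*

Dvořák [2010] and Dell et al. [2018] proved that two graphs have equal counts from every tree exactly when color refinement does not distinguish them. By Corollary 1, one number for each tree size already suffices. In a related vein, Bravo et al. [2024] simulate color refinement by message passing with one real feature per vertex.

## 5 Discussion

We have shown that a scalar summary of the $\ell_2$-regularized path typically retains the whole geometry of the data. These are uniqueness theorems for exact values. They give neither an efficient algorithm nor a practical privacy attack, and because the curves are analytic we expect recovery to be very ill conditioned when $n$ is large.

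Three questions remain. Theorem 1 leaves open the losses whose derivative is algebraic but not polynomial, such as smoothed hinge losses built from square roots. Theorem 2 does not decide the case of exactly $d$ grid points, and its first part does not cover a prescribed or adaptive grid. Finally, we do not know whether Theorem 4 extends to the probit loss.

## References

J. Ax. On Schanuel's conjectures. *Annals of Mathematics*, 93:252–268, 1971.

B. Balle, G. Cherubin, and J. Hayes. Reconstructing training data with informed adversaries. *IEEE Symposium on Security and Privacy*, 2022.

J. Bochnak, M. Coste, and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.

C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. *ICML*, 2024.

L. Chiantini and G. Ottaviani. On generic identifiability of 3-tensors of small rank. *SIAM Journal on Matrix Analysis and Applications*, 33, 2012.

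H. Dell, M. Grohe, and G. Rattan. Lovász meets Weisfeiler and Leman. *ICALP*, 2018.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

Z. Dvořák. On recognizing graphs by numbers of homomorphisms. *Journal of Graph Theory*, 64, 2010.

J. Giesen, J. Müller, S. Laue, and S. Swiercy. Approximating concavely parameterized optimization problems. *NeurIPS*, 2012.

N. Haim, G. Vardi, G. Yehudai, O. Shamir, and M. Irani. Reconstructing training data from trained neural networks. *NeurIPS*, 2022.

P. C. Hansen. Analysis of discrete ill-posed problems by means of the L-curve. *SIAM Review*, 34, 1992.

L. Iurada, S. Bombari, T. Tommasi, and M. Mondelli. A law of data reconstruction for random features (and beyond). arXiv:2509.22214, 2025.

M. Kac. Can one hear the shape of a drum? *American Mathematical Monthly*, 73, 1966.

N. Loo, R. Hasani, M. Lechner, A. Amini, and D. Rus. Understanding reconstruction attacks with the neural tangent kernel and dataset distillation. *ICLR*, 2024.

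E. Ndiaye, T. Le, O. Fercoq, J. Salmon, and I. Takeuchi. Safe grid search with optimal complexity. *ICML*, 2019.

D. Pavlov, B. Sturmfels, and S. Telen. Gibbs manifolds. *Information Geometry*, 7, 2024.

Y. Shen, Z. Wang, J. Qian, and Q. Lei. Data reconstruction: identifiability and optimization with sample splitting. arXiv:2602.08723, 2026.

E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *Journal of Nonlinear Science*, 12, 2002.

H. J. Sussmann. Uniqueness of the weights for minimal feedforward nets with a given input-output map. *Neural Networks*, 5, 1992.

Y. Zhu and R. Liu. An algorithmic view of $\ell_2$ regularization and some path-following algorithms. *Journal of Machine Learning Research*, 22, 2021.

Y. Zhu and R. Liu. Path following algorithms for $\ell_2$-regularized M-estimation with approximation guarantee. *NeurIPS*, 2023.

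---

# Supplementary Material

## S1 Preliminaries and supporting lemmas

We use four standard facts of semialgebraic geometry [see Bochnak et al., 1998, van den Dries, 1998]:

- Projections of semialgebraic sets are semialgebraic.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.
- A semialgebraic family of nonempty sets has a semialgebraic selection.
- A semialgebraic map on a nonempty open set is analytic on some ball.

An analytic semialgebraic map is called *Nash*. A Nash function on an interval is algebraic.

We also use the following case of Corollary 1 of Ax [1971].

**Ax's theorem.** *If $k\ge1$ and $y_1,\dots,y_k\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})$ has transcendence degree at least $k+1$ over $\mathbb C$.*

For the loss (3), put $\psi=-\ell'/n$, applied entrywise to vectors. Define the margins $u(t)=Z\theta(t)$ and the weights $a(t)=\psi(u(t))$. Stationarity gives

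$$\theta=tZ^\top a,\qquad u=tGa,\qquad a=\psi(tGa),\qquad R=t^2a^\top Ga. \tag{S1}$$

By induction on the order, the Taylor coefficients of $a$ and $R$ at $t=0$ are polynomials in $G$.

A dot denotes the derivative with respect to the data in a direction $\dot Z$. The envelope theorem gives

$$\dot V(t)=-t\,a^\top\dot ZZ^\top a=-\tfrac t2\,a^\top\dot Ga. \tag{S2}$$

Our first lemma constructs data with prescribed margins. For $u,x\in\mathbb R^n$ with $u^\top x\ne0$, for $\theta\in\mathbb R^p\setminus\{0\}$ and for $W\in\mathbb R^{n\times p}$, define

$$\Xi(u,x,\theta,W)=\frac{u\theta^\top}{\|\theta\|_2^2}+\Big(I-\frac{ux^\top}{u^\top x}\Big)W\Big(I-\frac{\theta\theta^\top}{\|\theta\|_2^2}\Big).$$

**Lemma S1.** *(i) If $u^\top\psi(u)>0$, then the data set $\Xi(u,\psi(u),\theta,W)$ has solution $\theta$ and margins $u$ at $t=\|\theta\|_2^2/(u^\top\psi(u))$.*

*(ii) If $\theta\ne0$ is a multiple of $Z^\top x$, then $\Xi(Z\theta,x,\theta,Z)=Z$.*

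*Proof of Lemma S1.* Direct multiplication gives $\Xi\theta=u$ and $\Xi^\top x=(u^\top x/\|\theta\|_2^2)\,\theta$. With $x=\psi(u)$, these yield the stationarity equation at the stated $t$, which proves (i). For (ii), let $P_\theta=\theta\theta^\top/\|\theta\|_2^2$. Then $x^\top Z(I-P_\theta)=0$, so $\Xi=ZP_\theta+Z(I-P_\theta)=Z$. ∎

Call $Z$ *free* if the functions $a_1(t),\dots,a_n(t)$ are algebraically independent over $\mathbb R$.

**Lemma S2.** *Under Assumption (A1), almost every $Z$ is free.*

*Proof of Lemma S2.* Suppose not. Then, for some $D$, the monomials in $a(t)$ of degree at most $D$ are linearly dependent for a set of $Z$ of positive measure. Arrange their Taylor coefficients as the columns of a matrix with infinitely many rows. Its maximal minors are polynomials in $Z$, so they all vanish identically, and the columns are dependent over the field $\mathbb R(Z)$. Clearing denominators gives a nonzero polynomial $P(Z,x)$ with $P(Z,a(t))=0$ for all $Z$ and all $t\ge0$.

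Fix $\theta\ne0$ and $W$. Since $\psi(0)\ne0$, there is an open box of vectors $u$ with $u^\top\psi(u)>0$. By Lemma S1(i),

$$P(\Xi(u,x,\theta,W),x)=0 \tag{S3}$$

whenever $u$ lies in this box and $x=\psi(u)$.

After multiplication by a power of $u^\top x$, the left side of (S3) is a polynomial in $(u,x)$. No nonzero polynomial vanishes on an arc of the graph of $\psi$. Applying this to one pair $(u_i,x_i)$ at a time shows that (S3) holds for all $(u,x)$ with $u^\top x\ne0$. By Lemma S1(ii), $P(Z,x)=0$ whenever $Z^\top x\ne0$. Hence $P=0$, a contradiction. ∎

**Lemma S3.** *Let $F:\mathbb R^m\to\mathbb R^m$ be exponential-rational. Let $w(t)$ be the analytic solution of $w=tF(w)$ near $t=0$, and let $U$ be the linear span of its values. If finitely many exponential sums $E_j$ satisfy $\sum_jt^jE_j(w(t))\equiv0$, then every $E_j$ vanishes on $U$.*

*Proof of Lemma S3.* Project all frequencies occurring in $F$ and the $E_j$ orthogonally onto $U$. The projections generate a finitely generated torsion-free abelian group. Let $b_1,\dots,b_k\in U$ be a basis of this group. On $U$, each exponential sum involved is a Laurent polynomial in $e^{b_1^\top w},\dots,e^{b_k^\top w}$. If $k=0$, these are constants and the claim is immediate.

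Otherwise put $y_i(t)=b_i^\top w(t)$, so that $y_i(0)=0$. A rational relation $\sum c_iy_i=0$ would give $\sum c_ib_i\in U\cap U^\perp=\{0\}$. Hence the $y_i$ are linearly independent over $\mathbb Q$.

The equation $w=tF(w)$ shows that every $y_i$ belongs to $\mathbb C(t,e^{y_1},\dots,e^{y_k})$. By Ax's theorem this field has transcendence degree at least $k+1$, so its $k+1$ generators are algebraically independent. The Laurent polynomials representing the $E_j$ are therefore zero. ∎

The last lemma is known [Sussmann, 1992], and we include its short proof.

**Lemma S4.** *If $\beta_1,\dots,\beta_k$ are nonzero linear forms on a real vector space, no two equal up to sign, then $1,\tanh\beta_1,\dots,\tanh\beta_k$ are linearly independent.*

*Proof of Lemma S4.* Restrict a linear relation to a line on which the forms become $c_is$, with the $|c_i|$ nonzero and distinct. If some $\tanh$ term has a nonzero coefficient, take the one with the largest $|c_i|$. It has a pole at $s=\pi\sqrt{-1}/(2|c_i|)$, where all other terms of the relation are analytic. This is impossible, so all coefficients vanish. ∎

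## S2 Proof of Theorem 1

Let $\mathcal B$ be the set of $Z$ that have a noncongruent competitor with the same norm curve. By Hilbert's basis theorem, equality of norm curves is expressed by finitely many polynomial equations. Thus $\mathcal B$ is semialgebraic, and it suffices to show that its interior is empty.

Membership in $\mathcal B$ depends only on $G$. For $p\ge n$, the Gram matrices are all the positive semidefinite matrices, and $Z\mapsto G$ is open at matrices of rank $n$. The case $p>n$ therefore reduces to $p=n$, and we assume $p\le n$.

**The case $p=1$.** Outside finitely many hyperplanes, the $|z_i|$ are distinct and no nonempty subset of the $z_i$ sums to zero. Take such a $Z$ and a competitor $\tilde Z$.

By analyticity $\tilde\theta=\pm\theta$, and after changing the sign of $\tilde Z$ we may assume $\tilde\theta=\theta$. The path is nonconstant, so stationarity gives $L_Z'=L_{\tilde Z}'$ on an interval, and hence everywhere. Thus $\sum z_i^k=\sum\tilde z_i^k$ whenever $\ell^{(k)}(0)\ne0$. This holds for $k=1$ and, since $\ell$ is not a polynomial, for infinitely many $k$ of one parity.

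Group the terms by absolute value and let $k\to\infty$ through this sequence. Each group must cancel separately, so every $|z_i|$ occurs among the $|\tilde z_j|$. After reordering, $\tilde z_i=\pm z_i$. The equation for $k=1$ says that the flipped entries sum to zero, so there are none, and $Z\notin\mathcal B$.

**The case $2\le p\le n$.** Suppose that $\mathcal B$ has interior. Select a noncongruent competitor $\tilde Z$ as a semialgebraic function of $G$. It is a Nash function of $Z$ on some ball $\Omega\subset\mathcal B$ of matrices of rank $p$. By (2), $\tilde V=V$ on $\Omega$. Differentiating and using (S2), we obtain

$$\tilde a(t)^\top\dot{\tilde G}\,\tilde a(t)=a(t)^\top\dot G\,a(t) \tag{S4}$$

in every direction $\dot Z$.

*Step 1: for each free $Z\in\Omega$, there is an invertible matrix $A$ with $\tilde a(t)\equiv Aa(t)$.*

Since $Z$ is free, we may treat $\mathbb R[a_1,\dots,a_n]$ as a polynomial ring. Let $\mathcal T$ be the span of the functions $a_i\,(Z^\top a)_k$, and define $\tilde{\mathcal T}$ likewise. Equation (S4) gives $\mathcal T\subseteq\tilde{\mathcal T}$.

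In $n$ variables, the products of an arbitrary linear form with a form from a fixed $j$-dimensional space span a space of dimension $nj-j(j-1)/2$. This number increases with $j\le n$. Hence $\dim\mathcal T=d\ge\dim\tilde{\mathcal T}$, and so $\mathcal T=\tilde{\mathcal T}$.

The entries of the rank-one matrix $\tilde a\,(\tilde Z^\top\tilde a)^\top$ are therefore quadratic forms in $a$. Let $f$ be a nonzero column divided by the greatest common divisor of its entries. By unique factorization,

$$\tilde a\,(\tilde Z^\top\tilde a)^\top=fg^\top,$$

where the entries of $f$ are forms of some degree $e$ and those of $g$ are forms of degree $2-e$.

The products $f_jg_k$ span $\mathcal T$, and $d\ge2n-1>n\ge p$. So the entries of $f$ span a space of dimension at least two, and so do those of $g$. In particular $e=1$.

There is a nonzero meromorphic function $\rho(t)$ with $\tilde a=\rho f$ and $\tilde Z^\top\tilde a=g/\rho$. Putting $h=\tilde Z^\top f$, we get $g=\rho^2h$. Take two linearly independent entries of $g$, say $g_1$ and $g_2$. From $g_1h_2=g_2h_1$, the linear form $g_1$ divides $h_1$. Hence $\rho^2=g_1/h_1$ is constant, and $\tilde a=Aa$ for a matrix $A$ not depending on $t$.

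Suppose that $Ax=0$ with some $x_i\ne0$. Then every form in $\tilde{\mathcal T}=\mathcal T$ is invariant under translation by $x$. This is false for $a_i\,(Z^\top a)_1$, so $A$ is invertible.

*Step 2: a constraint on the derivative of $A$.*

At one free point of $\Omega$, choose $n$ linearly independent Taylor coefficient vectors of $a(t)$. Comparing them with those of $\tilde a(t)$ expresses $A$ rationally in $G$ and $\tilde G$. After shrinking $\Omega$, the matrix $A$ is an invertible Nash function of $Z$ that depends only on $G$. Free points are dense by Lemma S2, so identities proved at free points extend to $\Omega$ by continuity.

Put $B=A^{-\top}$. At a free point, $R=\tilde R$ gives $A^\top\tilde GA=G$, and (S4) gives $A^\top\dot{\tilde G}A=\dot G$. Together with (S1), these show that on $\Omega$

$$\tilde G=BGB^\top,\qquad \dot{\tilde G}=B\dot GB^\top,\qquad \tilde u=Bu,\qquad \psi(Bu)=Aa. \tag{S5}$$

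Differentiating the first identity and subtracting the second shows that $\dot BGB^\top=(\dot BZ)(BZ)^\top$ is antisymmetric. An antisymmetric matrix has even rank, and $BZ$ has full column rank. Hence

$$\operatorname{rank}(\dot BZ)\le1\quad\text{implies}\quad\dot BZ=0. \tag{S6}$$

*Step 3: $B$ is constant.*

Write $\dot B[H]$ for the derivative of $B$ in direction $H$. Fix a free $Z\in\Omega$ and $t>0$, and take $y\perp a(t)$ and $v\perp Z^\top a(t)$. The data $Z_s=Z+s\,yv^\top$ satisfy

$$Z_s\theta(t)=u(t),\qquad Z_s^\top a(t)=Z^\top a(t).$$

They therefore have the same solution, margins and weights as $Z$ at this $t$. By (S5), for small $s$,

$$\psi\big(B(Z_s)u(t)\big)=A(Z_s)a(t).$$

The $j$th coordinates of $B(Z_s)u(t)$ and $A(Z_s)a(t)$ are algebraic functions of $s$, so they satisfy a nonzero polynomial relation. If the former were nonconstant, this polynomial would vanish on an arc of the graph of $\psi$, contrary to (A1). Thus $B(Z_s)u(t)$ is constant, and

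$$\dot B[yv^\top]\,ZZ^\top a(t)=0.$$

Now take $y=Ja(t)$ and $v=KZ^\top a(t)$, with $J$ and $K$ fixed antisymmetric matrices. The last display becomes a polynomial identity in $a(t)$. Since $Z$ is free, it remains true with any $x\in\mathbb R^n$ in place of $a(t)$. For $x\ne0$ the vectors $Jx$ fill $x^\perp$, and similarly for $K$. Consequently,

$$\dot B[yv^\top]\,Zw=0\quad\text{whenever }w=Z^\top x\ne0,\ \ y\perp x,\ \ v\perp w. \tag{S7}$$

Suppose first that $n>p$. For each $w\ne0$, the equation $Z^\top x=w$ has two nonparallel solutions, so the admissible $y$ in (S7) span $\mathbb R^n$. Thus $\dot B[yv^\top]Z$ vanishes on $v^\perp$ for all $y$ and $v$. By (S6) it is zero, and the directions $yv^\top$ span $\mathbb R^{n\times p}$.

Suppose next that $n=p$. Then $y=Zv$ is admissible in (S7) whenever $v\perp w$, so (S6) gives $\dot B[Zvv^\top]Z=0$. These directions span the matrices $ZH$ with $H$ symmetric. For antisymmetric $H$ we have $\dot B[ZH]=0$, because $B$ depends only on $G$. Since $Z$ is invertible, this covers all directions.

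In both cases $\dot BZ=0$ in every direction, and by continuity this holds throughout $\Omega$. The map $Z\mapsto B(Z)Z$ therefore has derivative $\dot Z\mapsto B(Z)\dot Z$. Its $k$th column depends only on the $k$th column of $Z$, and its Jacobian with respect to that column is $B$. So $B$ depends only on the first column of $Z$, and also only on the second. Hence $B$ is constant.

*Step 4: $B$ is a permutation matrix.*

Choose a free $Z\in\Omega$ and $t>0$ with $\theta(t)\ne0$. By Lemma S1, every $u$ close to $u(t)$ is a margin vector of the data set $\Xi(u,\psi(u),\theta(t),Z)$, which lies in $\Omega$. By (S5) and analyticity,

$$\psi(Bu)=A\psi(u)\quad\text{for all }u\in\mathbb R^n.$$

Differentiating the $j$th coordinate in $u_i$ and $u_k$, with $i\ne k$, gives $B_{ji}B_{jk}\,\psi''((Bu)_j)=0$. Since $\psi''\not\equiv0$ and $B$ is invertible, $B$ has exactly one nonzero entry in each row and column. The matrix $A=B^{-\top}$ has the reciprocal entries in the same positions. Setting $u=0$ and using $\psi(0)\ne0$ shows that these entries equal one.

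Thus $B$ is a permutation matrix, and $\tilde G=BGB^\top$ contradicts the choice of $\tilde Z$. ∎

## S3 Proof of Theorem 2

Let $\mathcal M_j$ be the connected analytic manifold of positive semidefinite $n\times n$ matrices of rank $j$. Its dimension is $d$ for $j=r$ and is smaller for $j<r$. The map $Z\mapsto G$ is a submersion from the matrices of rank $r$ onto $\mathcal M_r$, so it suffices to treat almost every $G\in\mathcal M_r$. For a grid $\tau$, let $F_\tau(G)$ be the vector of values of $R$ on $\tau$. This map is analytic on each $\mathcal M_j$.

At a free $Z$ of rank $r$, equations (S2) and (2) show that $\dot G\mapsto\dot R(\cdot)$ is injective. Hence some grid $\tau$ of $d$ points makes the derivative of $F_\tau$ nonsingular there. By analyticity, for almost every such $\tau$, the critical set of $F_\tau$ in $\mathcal M_r$ is null. Fix one of these grids.

The images under $F_\tau$ of the critical set and of the $\mathcal M_j$ with $j<r$ form a null set. Its preimage in $\mathcal M_r$ is also null, because $F_\tau$ is a local diffeomorphism off the critical set. So for almost every $G$, all Gram matrices with the same value of $F_\tau$ are regular points in $\mathcal M_r$, and there are at most countably many of them.

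By Theorem 1, for almost every $G$, each noncongruent one has a different norm curve. Two different analytic curves meet at countably many $t$ at most. Thus all but countably many choices of $t_{d+1}$ exclude every competitor. The set of $(G,t_1,\dots,t_{d+1})$ where uniqueness fails is the projection of a locally closed set, hence measurable, and Fubini's theorem gives the first claim.

If $\tau$ has $N<d$ points, then $F_\tau$ has constant rank at most $N$ near almost every point of $\mathcal M_r$. The fiber through such a point contains a manifold of dimension at least $d-N$. A congruence class contains at most $n!$ Gram matrices, which gives the second claim. ∎

## S4 Proof of Theorem 3

We apply Lemma S3 with $F=-\nabla L$, whose denominator we call $q$. By analyticity, the span of the path near $t=0$ is $S$.

If $v\perp S$, then the exponential sum $q\,v^\top\nabla L$ vanishes along the path, and hence on $S$. Thus $\nabla L(S)\subseteq S$. Conversely, if a subspace $U$ satisfies $\nabla L(U)\subseteq U$, then the minimizer of (1) over $U$ is stationary in $\mathbb R^p$ and so equals $\theta(t)$. Hence $S\subseteq U$, which proves (i).

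For (ii), the expression $q(w)^{\deg h}\,h(t,-t\nabla L(w))$ is a polynomial in $t$ whose coefficients are exponential sums in $w$. It vanishes at $w=\theta(t)$. By Lemma S3,

$$h(t,-t\nabla L(w))=0\quad\text{for all }t\in\mathbb R,\ w\in S.$$

The subspace $S$ lies in the span of the gradients, so by (A2) the map $\nabla L:S\to S$ has an invertible derivative at $0$. Its image therefore has interior in $S$. Hence $h(t,\cdot)$ vanishes on $S$ for $t\ne0$, and by continuity also for $t=0$. ∎

## S5 Proof of Theorem 4

The joint loss $(w,\tilde w)\mapsto L(w)+\tilde L(\tilde w)$ satisfies (A2), and its path is $(\theta(t),\tilde\theta(t))$. Let $U$ be the span of this path. It projects onto $S$ and onto $\tilde S$.

Suppose that the norm curves coincide. By Theorem 3(ii), $\|w\|_2^2=\|\tilde w\|_2^2$ on $U$. Both projections are then injective on $U$, so $U$ is the graph of a linear isometry $Q$ from $S$ onto $\tilde S$. By Theorem 3(i), $\nabla\tilde L(Qw)=Q\nabla L(w)$ for $w\in S$. Thus $w\mapsto\tilde L(Qw)-L(w)$ has zero derivative along $S$, which is (4).

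Conversely, each path is also the path of the loss restricted to its span. Hence (4) implies $\tilde\theta(t)=Q\theta(t)$, and the norm curves coincide. ∎

## S6 Proof of Theorem 5

Let $U$ again be the span of the joint path. For the logistic loss,

$$2\nabla L_Z(w)=-\bar z+\frac1n\sum_i\tanh(z_i^\top w/2)\,z_i.$$

By Theorem 3(i), if $b^\top w=\tilde b^\top\tilde w$ on $U$, then also on $U$

$$\frac1n\sum_i b^\top z_i\,\big\{\tanh(z_i^\top w/2)-1\big\}=\frac1{\tilde n}\sum_j\tilde b^\top\tilde z_j\,\big\{\tanh(\tilde z_j^\top\tilde w/2)-1\big\}. \tag{S8}$$

Since $\theta'(0)=\bar z/2$, some vector in $U$ has first component $\bar z$. The forms $z_i^\top w$ are therefore nonzero on $U$, and no two are equal up to sign.

Assume (ii), and take $(b,\tilde b)=(v,\tilde v)$ in (S8). Every coefficient on the left is nonzero. By Lemma S4, each form $z_i^\top w$ equals some form $\pm\tilde z_j^\top\tilde w$ on $U$, and different $i$ require different $j$. Thus $\tilde n=n$ and, after reordering, $z_i^\top w=s_i\tilde z_i^\top\tilde w$ on $U$, with $s_i=\pm1$.

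We may now take $(b,\tilde b)=(z_k,s_k\tilde z_k)$ in (S8). Comparing the coefficients of the $\tanh$ terms, and then the constant terms, gives for all $i$ and $k$

$$z_k^\top z_i=s_ks_i\,\tilde z_k^\top\tilde z_i,\qquad z_k^\top\sum_j(1-s_j)z_j=0.$$

The last sum lies in the span of the rows and is orthogonal to all of them, so it is zero. No nonempty set of rows sums to zero, so every $s_j=1$ and $\tilde G=G$.

Assume (i). By Theorem 4, $\tilde\theta=Q\theta$. Since $\bar z\in S$, condition (ii) holds with $\bar z$ and $Q\bar z$ in place of $v$ and $\tilde v$.

Assume (iii), with validation rows $v_1=v,v_2,\dots,v_m$ and $\tilde v_1,\dots,\tilde v_{\tilde m}$. The exponential sum

$$\prod_l\big(1+e^{-v_l^\top w}\big)^{\tilde m}-\prod_l\big(1+e^{-\tilde v_l^\top\tilde w}\big)^m$$

vanishes along the joint path. By Lemma S3, the two validation losses agree on all of $U$. The form $v^\top w$ is nonzero on $U$, since otherwise (S8) with $(b,\tilde b)=(v,0)$ would contradict Lemma S4.

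Choose a line through the origin in $U$ on which the nonzero validation forms stay nonzero, and on which forms that are not equal up to sign stay so. On this line, each loss term has the form $\log(1+e^{-cs})$, with derivative $-c/2+(|c|/2)\tanh(|c|s/2)$. The $\tanh$ terms from the same validation set have positive coefficients and cannot cancel each other. By Lemma S4 and the choice of the line, $v^\top w=\pm\tilde v_l^\top\tilde w$ on $U$ for some $l$. This gives (ii). ∎

## S7 Proof of Corollary 1

Let $M$ be the adjacency matrix of the disjoint union of $H$ and $\tilde H$. Let $y_i(t)$ be the exponential generating function of rooted labelled trees equipped with a homomorphism that sends the root to $i$. Removing the root gives $y_i=t\exp(\sum_jM_{ij}y_j)$. Hence $w=My$ is the Taylor series of the analytic solution of $w=tMe^w$, and

$$\sum_{i\in H}e^{w_i(t)}=\sum_{k\ge1}\frac{t^{k-1}}{(k-1)!}\,h_k(H).$$

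The same formula holds for $\tilde H$.

Partition the vertices into classes according to the function $w_i(t)$. Different classes give different coordinate forms on the span of $w(t)$, and exponentials of distinct linear forms are linearly independent. By Lemma S3, the functions $e^{w_i(t)}$ from different classes are linearly independent.

The hypothesis says that $\sum_{i\in H}e^{w_i}=\sum_{i\in\tilde H}e^{w_i}$. So each class has equally many vertices in the two graphs. If $i$ and $i'$ lie in the same class, then $\sum_jM_{ij}e^{w_j}=\sum_jM_{i'j}e^{w_j}$, so they have equally many neighbors in every class. By induction on a rooted tree, the number of its homomorphisms that send the root to $i$ depends only on the class of $i$. Summing over the vertices of each graph proves the corollary. ∎
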